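# Beyond Nonnegative Reweighting: Tight Limits on Hidden-Group Robustness from Difficulty Bins under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (GDRO) for reasoning post-training replaces group labels with difficulty bins computed from rollout outcomes. We determine how well such information can protect a *hidden* subpopulation of share $\alpha\le1/16$ when failure probabilities are convex in the policy parameter. Write $\lambda=\log(1/\alpha)$. With $N$ prompts and at most $m$ rollouts per prompt, the minimax excess over the best worst-prompt loss is

$$\Theta\!\left(\frac{\lambda^2}{\sqrt m\,L^{3/2}}\right),\qquad L=\min\{m,\log N\},$$

provided $L\ge C\lambda$ and $N\ge m^C$ for an absolute constant $C$. The same rate is optimal in high dimension for $(m+1)$-state difficulty classifiers that read one outcome per round, start in equilibrium, and supply one training rollout per prompt.

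The optimal rate is attained with **signed** bin weights. Nonnegative weights, as used by Prompt-GDRO, have a worse limit. With equilibrium labels and a weight cap $W$, their population updates can be forced to excess loss $\Omega(\lambda/\sqrt{mL_W})$, where $L_W=\min\{m,\log W\}\ge\lambda$. This order is attained when $L_W\ge C\lambda$, $W\ge m^C$ and $N\ge W^C$. For $m\ge C\lambda$, unlimited data and weights therefore leave a floor of order $\lambda/m$ for nonnegative reweighting and $\lambda^2/m^2$ for the best learner.

## 1 Introduction

Robust post-training needs groups, and reasoning datasets rarely come with the right ones. Panaganti et al. (2026) let the policy define them. Their Online Difficulty Classifier bins prompts by recent pass@$k$ outcomes. Prompt-GDRO then upweights bins, and Rollout-GDRO varies their rollout counts. For convex losses and groups held fixed, they prove an $O(T^{-1/2})$ worst-group guarantee after $T$ steps. They leave the choice of classifier, and robustness to hidden stratification, as future work.

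A bin is a noisy proxy for a group. If a rare topic is slightly harder than the rest, even the hardest bin consists mostly of unlucky prompts from other topics. We ask how far the guarantee can be extended from bins to the subpopulations behind them, allowing changes to the classifier, the adversaries and the optimizer.

The natural remedy is to weight the hardest bins more heavily. We show that this reaches a limit, and that the limit can be passed by *subtracting* some bins. The subtraction cancels the contribution of unlucky easy prompts, while every prompt keeps a nonnegative weight in expectation.

Our contributions, all for convex losses and in the parameter ranges of Section 4, are as follows.

1. **A limit for every learner.** We prove an $\Omega(\lambda^2/(\sqrt mL^{3/2}))$ lower bound under a cap on rollouts per prompt. We also prove it for finite-state classifiers started in equilibrium, whose labels can depend on unboundedly many past outcomes (Theorem 4.1).
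2. **A matching learner.** Mirror descent with signed Chebyshev bin weights attains this bound (Theorem 4.2).
3. **The price of nonnegativity.** The limit of nonnegative population updates is $\Theta(\lambda/\sqrt{mL_W})$ (Theorem 4.3). At 16 outcomes per label and a 1% minority, the best nonnegative weights can end 17% above the optimal worst-group loss. Signed weights tuned to the optimal loss end within 3.2% (Proposition 4.4).

## 2 Preliminaries

Throughout, $\alpha\le1/16$, $\lambda=\log(1/\alpha)$, and $C$ is a sufficiently large absolute constant.

### 2.1 Convex post-training

A prompt $x$ is drawn from a nonatomic population. Its failure probability $\ell_x(\theta)\in[0,1]$ is convex and differentiable in $\theta\in\Theta$. The set $\Theta$ is a Euclidean unit ball of any dimension, or the $\ell_1$ unit ball in dimension $d\le8mN^2$.

A rollout at $(x,\theta)$ returns a response $y$, a failure indicator $c$ with mean $\ell_x(\theta)$, and an unbiased estimate $g$ of $\nabla\ell_x(\theta)$ with dual norm at most one. Rollouts are independent given the prompt and the policies used. The learner has no prompt metadata.

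### 2.2 Robustness to hidden groups

Define

$$R_\alpha(\theta)=\sup_{\Pr(A)\ge\alpha}\mathbb E[\ell_x(\theta)\mid x\in A],\qquad R^*=\min_\theta\sup_x\ell_x(\theta),\qquad \mathrm{Gap}(\theta)=R_\alpha(\theta)-R^* .$$

An instance is *$\alpha$-grouped* if it consists of groups of share at least $\alpha$, with a common loss function within each group. In that case $\mathrm{Gap}$ is exactly the GDRO excess loss over the hidden groups.

### 2.3 What the learner sees

**Capped access.** The learner has $N$ independent prompts and may request at most $m$ rollouts from each. It chooses their order and policies adaptively and remembers everything. This includes any classifier and any adversaries run for a bounded number of epochs. For example, $E$ epochs with 8 classifier rollouts and up to 12 training rollouts per visit give $m=20E$.

**State access.** Every prompt carries one of $S$ states. In each round a fixed, possibly randomized, rule updates the state from at most $k$ fresh failure indicators. For each constant failure probability $p\in(0,1)$, the chain is assumed to have a unique stationary law $(\mu_s(p))_s$. We set $m=k(S-1)$.

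States start in equilibrium at $\theta=0$. In each of $N$ rounds the learner chooses $\theta_t$, and all states are updated at $\theta_t$ free of charge. The learner then draws a fresh prompt and sees its state and one further rollout. Labels can thus be stale, and rules with hysteresis are allowed.

Call a polynomial *positive of degree $m$* if it is a nonnegative combination of the terms $p^i(1-p)^{m-i}$, $0\le i\le m$. The Markov chain tree theorem (Leighton and Rivest, 1986) says that $\mu_s$ is proportional to the sum, over spanning trees directed toward $s$, of the products of their $S-1$ transition probabilities. Each transition probability is positive of degree $k$. Hence

$$\mu_s=P_s/Q,\qquad Q=\sum_sP_s,\qquad P_s\text{ positive of degree }m. \tag{1}$$

A label computed from $m$ independent outcomes also satisfies (1), with $Q=1$.

## 3 Method

Our learner uses the label $J\sim\mathrm{Bin}(m,\ell_x(\theta))$. Under capped access it reserves one rollout for training and replaces $m$ by $m-1$, which affects only constants.

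Under state access it uses the urn classifier (Samaniego, 1973). This keeps $m$ slots and overwrites a uniformly random slot with each new outcome. The number of failures in the slots is a Markov chain with $m+1$ states.

### 3.1 Filtered mirror descent

Bin weights $w_0,\dots,w_m$ give a prompt of difficulty $p$ the *effective weight* $F(p)=\mathbb E_p w_J$. They form an **$(\epsilon,V)$-filter at $\tau\in[0,1]$** if, for $p\in[0,1]$,

$$F(p)\ge0,\qquad F(p)\ge1\ \text{ if }p\ge\tau+\epsilon,\qquad F(p)(\tau-p)\le\alpha\epsilon\ \text{ if }p\le\tau,\qquad \mathbb E_pw_J^2\le V. \tag{2}$$

The individual $w_j$ may be negative. Given filters at all thresholds, the learner proceeds as follows.

1. For each $\tau\in(\epsilon\mathbb Z\cap[0,1])\cup\{1\}$, run $n$ steps of mirror descent on fresh prompts with gradients $w_{J_i}g_i$, using the filter at $\tau$.
2. Record the average iterate $\bar\theta_\tau$ and the statistic $\hat A_\tau=\frac1n\sum_iw_{J_i}(c_i-\tau)$.
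3. Return the $\bar\theta_\tau$ that minimizes $\tau+\hat A_\tau/\alpha$.

We describe the filters through a randomized weight $\hat w$ computed from the $m$ outcomes. The bin weights are $w_j=\mathbb E[\hat w\mid J=j]$, which do not depend on $p$. This averaging preserves $F$, does not increase the second moment, and preserves upper and lower bounds on the weights.

### 3.2 Signed Chebyshev weights

Let $D$ be odd with $24\lambda\le D\le m/40$, and let $T_D$ be the Chebyshev polynomial. Put

$$r=\sqrt{D/m},\qquad \epsilon=r\big(\cosh(3\lambda/D)-1\big),\qquad U(t)=\frac{T_D(1+t)-1}{t}=\sum_{i=0}^{D-1}u_it^i .$$

Split off one block of $\lceil m/2\rceil$ outcomes and $D$ further disjoint blocks of $\lfloor m/(2D)\rfloor$ outcomes. For these blocks, let $X_0,X_1,\dots,X_D$ equal $(\text{block mean}-\tau)/r$. Define

$$\hat U=\sum_{i=0}^{D-1}u_iX_1\cdots X_i,\qquad \hat w=\frac{\alpha\epsilon}{4r}\,\hat U\,\mathbf 1\{-1\le X_0\le2\}+2\cdot\mathbf 1\{X_0\ge\tfrac12\}. \tag{3}$$

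The first term resolves difficulties close to $\tau$. The second handles prompts that are clearly harder.

### 3.3 Nonnegative tail weights

Let $\lambda\le D\le m/64$, $r=\sqrt{D/m}$ and $\epsilon=\lambda/\sqrt{mD}$. Independently replace each outcome by a fair coin with probability $1/2$. The resulting count is $\tilde J\sim\mathrm{Bin}(m,\tilde p)$, where $\tilde p=1/4+p/2$. With $\tilde\tau=1/4+\tau/2$, define

$$j=\lceil m(\tilde\tau+r)\rceil,\qquad H(p)=\Pr\nolimits_p(\tilde J\ge j),\qquad \hat w=\frac{\alpha}{H(\tau)}\mathbf 1\{\tilde J\ge j\}+\frac{\alpha\epsilon}2. \tag{4}$$

## 4 Analysis

### 4.1 The limit for every learner

Recall that $L=\min\{m,\log N\}$.

**Theorem 4.1 (Lower bound).** Suppose $\lambda\le L$. For every learner with capped access, and for every classifier and learner with state access, some instance with affine losses satisfies

$$\mathbb E\,\mathrm{Gap}(\hat\theta)\ge\frac1C\cdot\frac{\lambda^2}{\sqrt m\,L^{3/2}} .$$

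The instance has $d=1$ under capped access and $d=8mN^2$ under state access. It is $\alpha$-grouped if $\alpha\le1/(4m+8)$.

*Proof.* Appendices A.1–A.3.

**Theorem 4.2 (Matching upper bound).** Suppose $C\lambda\le L$ and $N\ge m^C$. Filtered mirror descent with weights (3) satisfies, on every instance,

$$\mathbb E\,\mathrm{Gap}(\hat\theta)\le C\,\frac{\lambda^2}{\sqrt m\,L^{3/2}} .$$

This holds under capped access, and under state access with the urn classifier.

*Proof.* Appendices B.1 and B.2.

Theorem 4.1 holds for any classifier because of a reduction to polynomials. The stationary laws in (1) are rational functions, and their poles can approach the real axis. Lemma A.1 finds a difficulty at which the classifier extrapolates no better than one using $3m$ independent outcomes. We place the hidden group there.

> **Key Finding 1.** In these models, more prompts improve hidden-group robustness at the rate $(\log N)^{-3/2}$, until the gap reaches order $\lambda^2/m^2$.

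### 4.2 The limit for nonnegative adversaries

With labels in equilibrium at $\theta$, weights $w_s\ge0$ give $F=\sum_sw_s\mu_s$. Their mean and normalized population gradient are

$$\bar w=\mathbb E_xF(\ell_x(\theta)),\qquad \nabla^w(\theta)=\bar w^{-1}\,\mathbb E_x\big[F(\ell_x(\theta))\nabla\ell_x(\theta)\big].$$

The weights have *cap $W$* if $0<\max_sw_s\le W\bar w$. We allow $W=\infty$ and write $L_W=\min\{m,\log W\}$.

**Theorem 4.3 (The price of nonnegativity).**

(i) Suppose $\lambda\le L_W$. For every classifier satisfying (1), there is a two-group, $\alpha$-grouped instance on $[-1,1]$ with affine losses such that, for all $\theta$ and all nonnegative weights with cap $W$,

$$\nabla^w(\theta)\ge\frac{\lambda}{256\sqrt{mL_W}},\qquad\text{while}\qquad \mathrm{Gap}(-1)=\frac{\lambda}{64\sqrt{mL_W}} .$$

Thus projected descent along $\nabla^w$ with nonsummable step sizes reaches $-1$ from every start, however the weights change between steps.

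(ii) Suppose $C\lambda\le L_W$, $W\ge m^C$ and $N\ge W^C$. Filtered mirror descent with weights (4) has cap $W$ and satisfies $\mathbb E\,\mathrm{Gap}(\hat\theta)\le C\lambda/\sqrt{mL_W}$, in both settings of Theorem 4.2.

*Proof.* Appendices A.4, B.1 and B.3.

Part (i) does not depend on how the weights are chosen. It covers exponential weights, moving averages and normalization by bin share. Unweighted training reaches the same endpoint, so on this instance reweighting gains nothing.

**Connection to Rollout-GDRO.** For binary rewards, the expected on-policy GRPO loss gradient from $n$ rollouts, without KL or length normalization, is $\kappa_n(\ell_x)\nabla\ell_x$. Here $\kappa_n$ is positive of degree $n-1$ (Davis and Recht, 2025). With bin-dependent counts $n_s\le n_{\max}$, the effective weight $\sum_sw_s\mu_s\kappa_{n_s}$ is a ratio of positive polynomials of degree $m+n_{\max}-1$. The proof of (i) for $W=\infty$ uses only this property. A floor of order $\lambda/(m+n_{\max})$ therefore remains when both adversaries act together.

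> **Key Finding 2.** When $W$ is a fixed power of $N$, signed weights improve the rate by a factor of order $L/\lambda$. Once $L\gg m^{1/3}\lambda^{2/3}$, they beat the floor for nonnegative population updates with any cap.

### 4.3 A toy comparison with exact constants

Call $\theta$ *stationary* for given weights if $\langle\mathbb E_x[F(\ell_x)\nabla\ell_x],\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

**Proposition 4.4.** Use the label $J\sim\mathrm{Bin}(m,\ell_x(\theta))$ on $\alpha$-grouped instances with $R^*>0$. Let $\rho_+>1$ solve

$$\alpha(\rho_+-1)\rho_+^m=(1-\alpha)\frac{m^m}{(m+1)^{m+1}} .$$

(a) For the weights $\mathbf 1\{J=m\}$, every stationary point has $R_\alpha\le\rho_+R^*$. For each $\rho\in(1,\rho_+)$, there is an instance on which all nonzero nonnegative weights have the same unique stationary point, with $R_\alpha=\rho R^*$.

(b) There are signed weights, depending on $R^*$, for which every stationary point has

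$$R_\alpha\le R^*\cosh^2\!\Big(\frac{\operatorname{arcosh}\alpha^{-1/2}}{m+1}\Big).$$

*Proof.* Appendix B.4.

For $m=16$ and $\alpha=0.01$, the ratio in (a) exceeds $1.17$ and the ratio in (b) is below $1.032$.

## 5 Additional Related Work

**Group robustness.** GDRO with known groups is studied by Sagawa et al. (2020) and Soma et al. (2022). Hashimoto et al. (2018) protect unknown groups by emphasizing high observed losses. Here the relevant loss is a latent failure probability, and emphasizing observed failures is the strategy that Theorem 4.3 limits.

**Objectives induced by rollouts.** Davis and Recht (2025) and Zheng (2026) show that finitely many binary rollouts induce Bernstein-polynomial weights. Mohri et al. (2026) use polynomial approximation to obtain a sharp inverse-square bias for a logarithmic reward. These works concern which objectives a rollout group represents. We bound the robustness of the resulting policy over all learners.

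**Binomial mixtures.** The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019). In their parameter ranges, the distribution of coin biases is learnable in Wasserstein distance at rate $1/\sqrt{mL}$. At fixed $\alpha$, our rate is smaller by a factor of order $L$, because only the edge of the distribution matters. Zhang et al. (2026) find the scales $m^2$ and $m\log N$ for extrapolating pass@$k$, which concerns pass rates near zero. Our edge lies at an unknown interior point and moves with the policy.

We borrow Chebyshev estimators and moment-matching duality (Wu and Yang, 2019), localization (Han et al., 2018), and complex interpolation for lower bounds (Polyanskiy et al., 2017). The two floors parallel the gap between the power and Lanczos methods (Kuczyński and Woźniakowski, 1992).

**Finite memory.** Hellman and Cover (1970) bound the likelihood ratios that a finite-state machine can produce. The uncapped case of Theorem 4.3(i) applies their idea. Leighton and Rivest (1986) use the tree theorem to study estimation of a single bias. Signed combinations across a population escape likelihood-ratio bounds, which is why we need Lemma A.1. To our knowledge, that lemma, the two tight optimization rates and their separation are new.

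## 6 Limitations and Future Work

**Scope.** The upper bounds require convexity. The constants in the main theorems are large, signed weights can have high variance, and we report no experiments.

**Finite-state classifiers.** The state-access lower bound uses an equilibrium start, one training rollout per drawn prompt, and a dimension that grows with $N$. We do not know the rate without these restrictions. A sliding window has exponentially many states, so capped access can give a stronger bound for it.

**Population updates.** Theorem 4.3(i) concerns mean updates with equilibrium labels. It does not cover methods that deliberately exploit gradient noise or transient labels.

## 7 Conclusion

For convex losses, and in the stated parameter ranges, we have determined how much hidden-group robustness difficulty labels can provide. Nonnegative bin weights have a tight limit of their own. Signed weights pass that limit and attain the minimax rate.

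## Appendix A Lower Bounds: A Polynomial View of Classifiers

### A.1 A polynomial envelope

**Lemma A.1.** For every classifier satisfying (1), there are a point $p_0\in[1/3,2/3]$ and a polynomial $\chi$ with the following properties. We have $0\le\chi\le1$ on $[0,1]$ and $\chi(p_0)=1$. Each $\chi\mu_s$ is positive of degree $3m$, and

$$\sum_s|(\chi\mu_s)(z)|\le(|z|+|1-z|)^{3m}\qquad(z\in\mathbb C).$$

*Proof.* The polynomial $\tilde Q=Q(p)\,p^m(1-p)^m$ is a nonnegative combination of the terms $p^{m+i}(1-p)^{2m-i}$, $0\le i\le m$. Each term increases on $[0,1/3]$ and decreases on $[2/3,1]$. So $\tilde Q$ attains its maximum over $[0,1]$ at some $p_0\in[1/3,2/3]$.

Set $\chi=\tilde Q/\tilde Q(p_0)$. Then $\chi\mu_s=P_s\,p^m(1-p)^m/\tilde Q(p_0)$ is positive of degree $3m$. The triangle inequality and homogeneity in $(z,1-z)$ give

$$\sum_s|(\chi\mu_s)(z)|\le(|z|+|1-z|)^{3m}\,\chi\!\Big(\frac{|z|}{|z|+|1-z|}\Big),$$

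and the last factor is at most one. ∎

### A.2 A population that hides its hardest group

Fix $p_0\in[1/3,2/3]$ and put

$$r=\tfrac1{40}\sqrt{L/m},\qquad \omega=\frac{\lambda}{12L},\qquad \delta=r(\cosh\omega-1),\qquad I=[p_0-\delta-2r,\ p_0-\delta].$$

Then $\delta\le r/100$ and

$$\delta\ge\frac{r\omega^2}2=\frac{\lambda^2}{11520\sqrt m\,L^{3/2}} .$$

Let $\mathcal D$ be the closed complex disc of radius $3r$ about $p_0$. If $z=p+iv$ lies in $\mathcal D$ or $\mathcal D\pm\delta$, then $p\in[1/4,3/4]$ and $|v|\le3r$. Hence

$$|z|+|1-z|\le1+\frac{v^2}{2p(1-p)}\le1+24r^2,\qquad (1+24r^2)^{3m}\le e^L. \tag{5}$$

Set $\xi=N^{-4}$, and note that $N\ge16$ because $\lambda\le L$. Write $\|\cdot\|_I$ for the supremum norm on $I$.

**Lemma A.2 (Extrapolation).** If $G$ is a polynomial of degree at most $3m$ with $|G|\le e^L$ on $\mathcal D$, then

$$|G(p_0)|\le\alpha^{-1/2}\|G\|_I+\xi .$$

*Proof.* Let $\eta=\|G\|_I$ and $h(\zeta)=G\big(p_0-\delta-r+r(\zeta+\zeta^{-1})/2\big)$. The argument of $G$ lies in $I$ when $|\zeta|=1$. It equals $p_0$ at $\zeta=e^\omega$, and it lies in $\mathcal D$ when $|\zeta|=e$. Also $e^{6L\omega}=\alpha^{-1/2}$.

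If $L=m$, the maximum principle for $\zeta^{-3m}h(\zeta)$ outside the unit disc gives $|G(p_0)|\le e^{3L\omega}\eta$, which suffices.

If $L=\log N$, Hadamard's three-circles theorem gives $|G(p_0)|\le\eta^{1-\omega}e^{L\omega}$. For $\eta\ge e^{-5L}$ this is at most $e^{6L\omega}\eta$. For $\eta<e^{-5L}$ it is at most $e^{-5L+6L\omega}\le N^{-4}$. ∎

We use one test class $\mathcal F$ for each access model.

- Under capped access, take $p_0=1/2$. Let $\mathcal F$ consist of the real polynomials of degree at most $m$ that are bounded by $e^L$ on $\mathcal D$.
- Under state access, take $p_0$ from Lemma A.1. Let $\mathcal F=\{\sum_sf_s\mu_s:|f_s|\le1\}$.

Each class is compact, convex and symmetric, contains the constant $1$, and spans a space of dimension at most $m+1$. In both cases

$$|F(p_0)|\le\alpha^{-1/2}\|F\|_I+\xi\qquad(F\in\mathcal F). \tag{6}$$

For the first class this is Lemma A.2. For the second, apply that lemma to $G=\chi F$, using Lemma A.1 and (5). We have $G(p_0)=F(p_0)$ and $\|G\|_I\le\|F\|_I$.

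**Lemma A.3 (The population).** There is a finitely supported law of types $(a,b)$ such that:

1. the type $(p_0,-\delta)$ has share at least $\alpha$;
2. every other type lies in $I\times\{\pm\delta\}$ and has share at least $1/(4m+8)$;
3. $|\mathbb E[\operatorname{sgn}(b)F(a)]|\le\xi/2$ for every $F\in\mathcal F$.

*Proof.* Consider signed measures $\sigma$ on $I$ with total variation $\|\sigma\|\le\alpha^{-1/2}$. The functionals they induce on the span of $\mathcal F$ form the convex hull of the evaluations $F\mapsto\pm\alpha^{-1/2}F(a)$, $a\in I$. This hull is compact. The minimax theorem and (6) give

$$\min_\sigma\max_{F\in\mathcal F}\Big(F(p_0)-\int F\,d\sigma\Big)=\max_{F\in\mathcal F}\big(F(p_0)-\alpha^{-1/2}\|F\|_I\big)\le\xi .$$

By Carathéodory's theorem, some minimizer $\sigma$ has at most $m+2$ atoms. It is nonzero because $1\in\mathcal F$. Let $\nu$ be the unit mass at $p_0$ minus $\sigma$, and let $Z=\|\nu\|\in[1,1+\alpha^{-1/2}]$. By symmetry, $|\int F\,d\nu|\le\xi$ on $\mathcal F$.

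With probability $1/2$, draw $a\sim|\nu|/Z$ and set $b=-\delta\operatorname{sgn}\nu(\{a\})$. Otherwise, draw $a$ uniformly from the support of $\sigma$ and draw $b=\pm\delta$ with a fair sign.

The top type has share $1/(2Z)\ge\alpha$, since $\alpha\le1/16$. The second component gives property 2. Finally, $\mathbb E[\operatorname{sgn}(b)F(a)]=-\frac1{2Z}\int F\,d\nu$, which gives property 3. ∎

### A.3 Proof of Theorem 4.1

Let $\Theta$ be the $\ell_1$ unit ball of $\mathbb R^d$. Responses are $y\in\{\pm1\}^d$, drawn from

$$\pi_\theta(y)=2^{-d}\big(1+\tfrac12\langle\theta,y\rangle\big).$$

Fix a hidden vector $u\in\{\pm e_1,\dots,\pm e_d\}$. On a prompt of type $(a,b)$, response $y$ fails with probability $a+b\langle u,y\rangle$. Then $\ell_x(\theta)=a+b\langle u,\theta\rangle/2$. The estimate $g=c\,\nabla\log\pi_\theta(y)$ is unbiased and has $\|g\|_\infty\le1$.

At $\theta=u$, every loss is at most $p_0-\delta/2$. The top type has share at least $\alpha$, so

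$$\mathrm{Gap}(\theta)\ge\frac\delta2\big(1-\langle u,\theta\rangle\big). \tag{7}$$

It suffices to find $u$ with $\mathbb E_u\langle u,\hat\theta\rangle\le1/2$. The claim about $\alpha$-grouped instances follows from Lemma A.3.

**Capped access.** Take $d=1$. We change $u$ from $1$ to $-1$ on one prompt at a time. Condition on the learner's randomness and on the types and randomness of all other prompts. What remains is a decision tree making at most $m$ requests to this prompt.

For $u=1$ and type $(a,b)$, the probability $F_b(a)$ of any output event is a sum over leaves. Each leaf contributes a product of at most $m$ factors of the form $\pi_\theta(y)(a+by)$ or $\pi_\theta(y)(1-a-by)$. So $F_b$ is a polynomial of degree at most $m$. For complex $a\in\mathcal D$, each level of the tree multiplies the total modulus by at most $1+24r^2$. By (5), $F_{\pm\delta}\in\mathcal F$.

Changing $u$ replaces $b$ by $-b$. The probability of the event therefore changes by

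$$\big|\mathbb E[\operatorname{sgn}(b)(F_\delta(a)-F_{-\delta}(a))]\big|\le\xi .$$

Over all $N$ prompts, the output laws differ by at most $N^{-3}$ in total variation. Hence $\frac12\sum_{u=\pm1}\mathbb E_u[u\hat\theta]\le N^{-3}\le1/2$.

**State access.** Take $d=8mN^2$. Let $\mathbb P_j$ be the transcript law for $u=e_j$. Let $\mathbb P_0$ be the law for $u=0$, under which a prompt's state always has law $\mu(a)$.

Fix the history before the observation in round $t$, including $\theta_1,\dots,\theta_t$. Under $\mathbb P_j$, couple each classifier outcome of the fresh prompt to a $\mathrm{Bernoulli}(a)$ variable. Since $\ell_x(0)=a$ and $k\le m$, its state has law within $m\sum_{i\le t}|\theta_{i,j}|$ of $\mu(a)$ in total variation.

Replace that law by $\mu(a)$. The probability of observing $(s,y,c)$ now differs from its value under $\mathbb P_0$ by $\pm\pi_{\theta_t}(y)\,y_j\,\mathbb E[b\mu_s(a)]$. The remaining total variation is $\sum_s|\mathbb E[b\mu_s(a)]|\le\xi$, by Lemma A.3.

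Coupling the rounds in sequence gives

$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le N\xi+mN\sum_{i=1}^N\mathbb E_0|\theta_{i,j}| .$$

Because $\|\theta_i\|_1\le1$, the average of this bound over $j$ is at most $N^{-3}+1/8$. Also $\mathbb E_j\hat\theta_j\le\mathbb E_0|\hat\theta_j|+\mathrm{TV}(\mathbb P_0,\mathbb P_j)$. Thus

$$\frac1d\sum_j\mathbb E_j\hat\theta_j\le\frac1d+N^{-3}+\frac18\le\frac12 .$$

In both models, (7) gives $\mathbb E\,\mathrm{Gap}\ge\delta/4$ for some $u$. ∎

### A.4 Proof of Theorem 4.3(i)

Take $p_0$ and $\chi$ from Lemma A.1. Now set $\delta=\lambda/(32\sqrt{mL_W})\le1/32$. Scale the weights so that $\max_sw_s=1$.

**Step 1: nearby difficulties get comparable weight.** We claim that for $p_1,p_2\in[p_0-\delta,p_0]$ with $F(p_1)\ge1/W$,

$$F(p_1)\le\alpha^{-1/2}F(p_2). \tag{8}$$

Use the coordinate $v=\log(p/(1-p))$, for which $dv/dp\le16/3$ on $[1/4,3/4]$.

Suppose $L_W=m$. As a ratio of positive polynomials of degree $m$, $F$ is a ratio of two sums $\sum_{i=0}^mc_ie^{iv}$ with $c_i\ge0$. The logarithmic derivative of each sum lies in $[0,m]$. So $\log(F(p_1)/F(p_2))\le\frac{16}3m\delta=\lambda/6$.

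Suppose $L_W=\log W$, and let $\psi=-\log(\chi F)\ge0$. By Lemma A.1, $\psi$ equals $3m\log(1+e^v)$ minus a convex function of $v$. Thus $\psi''\le3m/4$ on $\mathbb R$. For all real $t$,

$$0\le\psi(v+t)\le\psi(v)+t\psi'(v)+\tfrac{3m}8t^2,$$

which forces $(\psi')^2\le\frac{3m}2\psi$. Hence $\sqrt\psi$ is $4\sqrt m$-Lipschitz in $p$ on $[1/4,3/4]$. The same argument applies to $\psi_0=-\log\chi$, which vanishes at $p_0$.

Put $h=4\sqrt m\,\delta=\lambda/(8\sqrt{L_W})$. Then $0\le\psi_0\le h^2$ on $[p_0-\delta,p_0]$, and $\psi(p_1)\le L_W+h^2$. Therefore

$$\log\frac{F(p_1)}{F(p_2)}\le\psi(p_2)-\psi(p_1)+h^2\le2h\sqrt{L_W}+4h^2\le\frac{5\lambda}{16} .$$

This proves (8).

**Step 2: the majority controls the update.** Give shares $\alpha$ and $1-\alpha$ to groups with losses

$$\ell_1(\theta)=p_0-\frac{\delta(1+\theta)}4,\qquad \ell_2(\theta)=p_0-\delta+\frac{\delta(1+\theta)}4 .$$

The policy of Appendix A.3 with $d=1$ realizes these losses. We have $R^*=p_0-\delta/2$ and $\mathrm{Gap}(-1)=\delta/2$.

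If $F(\ell_1)>F(\ell_2)$, then $F(\ell_1)\ge\bar w\ge1/W$ and (8) applies. So $F(\ell_1)\le\alpha^{-1/2}F(\ell_2)$ in every case. The minority's share of the total weight is at most $\sqrt\alpha/(\sqrt\alpha+1-\alpha)\le1/4$. Consequently $\nabla^w(\theta)\ge\frac\delta4(\frac34-\frac14)=\delta/8$. ∎

## Appendix B Upper Bounds: From Filters to Robust Policies

### B.1 The guarantee of filtered mirror descent

**Lemma B.1.** Suppose $(\epsilon,V)$-filters exist at every $\tau\in[0,1]$, with $m^{-2}\le\epsilon\le1$ and $V\le N^{1/4}$. If $N\ge(m/\alpha)^{C'}$ for a sufficiently large absolute constant $C'$, filtered mirror descent achieves $\mathbb E\,\mathrm{Gap}\le5\epsilon$.

*Proof.* First assume the labels are exactly binomial. For the run at $\tau$, with iterates $\theta_i$, define

$$A_\tau=\frac1n\sum_{i=1}^n\mathbb E_x\big[F(\ell_x(\theta_i))(\ell_x(\theta_i)-\tau)\big].$$

The label and the training rollout are independent given the prompt. So $\hat A_\tau-A_\tau$ is an average of martingale differences, and $\mathbb E|\hat A_\tau-A_\tau|\le\sqrt{V/n}$.

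**Step 1: every run gives a certificate.** By (2), $F(p)(p-\tau)\ge(p-\tau-\epsilon)_+-\alpha\epsilon$ on $[0,1]$. Convexity gives

$$\mathbb E_x\big(\ell_x(\bar\theta_\tau)-\tau-\epsilon\big)_+\le A_\tau+\alpha\epsilon .$$

Since $R_\alpha\le t+\alpha^{-1}\mathbb E_x(\ell_x-t)_+$ for every $t$,

$$R_\alpha(\bar\theta_\tau)\le\tau+2\epsilon+A_\tau/\alpha. \tag{9}$$

**Step 2: one certificate is good.** Let $\theta^*$ attain $R^*$, and take a grid point $\tau^*\in[R^*,R^*+\epsilon]$. Because $F\ge0$ and $\ell_x$ is convex,

$$F(\ell_x(\theta_i))(\ell_x(\theta_i)-\tau^*)\le F(\ell_x(\theta_i))\,\langle\nabla\ell_x(\theta_i),\theta_i-\theta^*\rangle .$$

We use the standard mirror-descent bound (Nemirovski et al., 2009). If the update vectors satisfy $\mathbb E\|v_i\|_*^2\le V$, a suitable constant step size gives

$$\mathbb E\sum_{i=1}^n\langle v_i,\theta_i-\theta^*\rangle\le\Gamma\sqrt{Vn}.$$

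Here $\Gamma=O(1)$ on the Euclidean ball and $\Gamma=O(\sqrt{\log 2d})$ on the $\ell_1$ ball. Taking $v_i=w_{J_i}g_i$ yields $\mathbb EA_{\tau^*}\le\Gamma\sqrt{V/n}$.

**Step 3: selection and budget.** The grid has at most $3/\epsilon$ points. The selection rule and (9) give

$$\mathbb E\,\mathrm{Gap}\le3\epsilon+\alpha^{-1}(\Gamma+6/\epsilon)\sqrt{V/n}. \tag{10}$$

Under state access, hold each iterate for $h=\lceil m\log(mN^2)\rceil$ rounds and use only the last observation. All urn slots are then refreshed, except with probability at most $me^{-h/m}\le N^{-2}$. The whole run couples to one with binomial labels except with probability $1/N$.

In either model we can take $n=\lfloor N\epsilon/(3h)\rfloor\ge N^{3/4}$. Then $\sqrt{V/n}\le N^{-1/4}$ and $\Gamma=O(\sqrt{\log N})$. For large $C'$, the last term of (10) and the coupling error are each at most $m^{-2}\le\epsilon$. ∎

### B.2 Proof of Theorem 4.2

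We verify that (3) is an $(\epsilon,e^{10D})$-filter. Since $3\lambda/D\le1/8$,

$$\frac{9r\lambda^2}{2D^2}\le\epsilon\le\frac{5r\lambda^2}{D^2},\qquad\text{so}\qquad m^{-2}\le\epsilon\le\frac{5\lambda^2}{\sqrt m\,D^{3/2}} .$$

Write $t=(p-\tau)/r$ and $\beta=\alpha\epsilon/(4r)\le1$. The $X_i$ are independent, with mean $t$ and variance at most one. Hoeffding's inequality gives $\Pr(\pm(X_0-t)\ge v)\le e^{-Dv^2}$ for $v\ge0$. We have

$$F(p)=\beta U(t)\Pr(-1\le X_0\le2)+2\Pr(X_0\ge\tfrac12).$$

**Nonnegativity.** All zeros of $T_D(1+t)$ are negative, so $u_i\ge0$. Thus $U$ is nonnegative and increasing on $[0,\infty)$. For $t<0$, oddness of $D$ gives $T_D(1+t)\le1$, so $U(t)\ge0$ there too.

**Hard prompts.** For $\epsilon/r\le t\le1$, the first probability is at least $1-2e^{-D}\ge1/2$. Moreover

$$\beta U(t)\ge\beta U(\epsilon/r)=\frac\alpha4(\cosh3\lambda-1)\ge2 .$$

For $t\ge1$, the second term of $F$ is at least $2(1-e^{-D/4})\ge1$. So $F\ge1$ whenever $p\ge\tau+\epsilon$.

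**Easy prompts.** Let $t\le0$. The first term of $F$ contributes at most

$$\beta r\,\big(1-T_D(1+t)\big)\Pr(X_0\ge-1)$$

to $F(p)(\tau-p)$. For $t\ge-2$ this is at most $2\beta r$. For $t<-2$, put $v=|t|-1$. Then $1-T_D(1+t)=1+T_D(v)\le2(2v)^D\le2e^{Dv^2}$, while the probability is at most $e^{-Dv^2}$. The contribution is again at most $2\beta r=\alpha\epsilon/2$.

The second term contributes at most

$$2r|t|e^{-D(1/2+|t|)^2}\le re^{-D/4}\le\alpha re^{-5D/24}\le\alpha r/D^2\le\alpha\epsilon/2,$$

using $D\ge24\lambda\ge66$.

**Second moment.** Independence and Minkowski's inequality give

$$(\mathbb E\hat U^2)^{1/2}\le U(1+|t|)\le(4+2|t|)^D\le e^{D(2+|t|)} .$$

With $v=(|t|-2)_+$, we have $\Pr(|X_0|\le2)\le e^{-Dv^2}$. Hence

$$\mathbb E\hat w^2\le2e^{D(8+2v-v^2)}+8\le2e^{9D}+8\le e^{10D} .$$

Choose $D$ to be the largest odd integer at most $L/40$. For large $C$, the hypotheses give $D\ge24\lambda$, $D\ge L/80$, $e^{10D}\le N^{1/4}$ and $N\ge(m/\alpha)^{C'}$. Lemma B.1 completes the proof. ∎

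### B.3 Proof of Theorem 4.3(ii)

In (4), $1/m\le r\le1/8$, so $j/m\le\tilde\tau+2r\le1$. Put $\kappa=mr=\sqrt{mD}$. For $p\le\tau+r$,

$$\frac{d}{dp}\log H(p)=\frac{\mathbb E[\tilde J\mid\tilde J\ge j]-m\tilde p}{2\tilde p(1-\tilde p)}\ge2(j-m\tilde p)\ge\kappa .$$

We have $\epsilon=\lambda/\kappa\le r$, and $H$ is increasing. Thus $F(p)\ge\alpha e^{\kappa\epsilon}=1$ for $p\ge\tau+\epsilon$. For $p\le\tau$,

$$F(p)(\tau-p)\le\alpha\sup_{v\ge0}ve^{-\kappa v}+\frac{\alpha\epsilon}2\le\alpha\epsilon .$$

Let $\mathrm{kl}$ denote binary relative entropy. The bounds $\Pr_\tau(\tilde J=j)\ge e^{-m\,\mathrm{kl}(j/m,\tilde\tau)}/(m+1)$ and $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ give

$$H(\tau)\ge\frac{e^{-22D}}{m+1}.$$

Since $\epsilon\ge1/m$, both the largest weight and the ratio of largest to smallest weight are at most $5m^2e^{22D}$.

Choose $D=L_W/64$. For large $C$ we have $D\ge\lambda$ and $5m^2e^{22D}\le W$. The weights therefore have cap $W$ and form an $(8\lambda/\sqrt{mL_W},\,W^2)$-filter. The hypotheses also give $W^2\le N^{1/4}$ and $N\ge(m/\alpha)^{C'}$, so Lemma B.1 applies. ∎

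### B.4 Proof of Proposition 4.4

Let $\tau=R^*$. Suppose $F\ge0$ on $[0,1]$, and put $\phi(p)=F(p)(p-\tau)$. At a stationary point, convexity gives

$$\mathbb E_x\phi(\ell_x(\theta))\le\big\langle\mathbb E_x[F(\ell_x)\nabla\ell_x],\theta-\theta^*\big\rangle\le0 .$$

If $\phi\ge-A$ and the worst group has loss $\rho\tau$, it follows that

$$\alpha\,\phi(\rho\tau)\le(1-\alpha)A. \tag{11}$$

**Part (a).** For $F(p)=p^m$, take $A=\tau^{m+1}m^m/(m+1)^{m+1}$. Then (11) gives $\rho\le\rho_+$.

For the converse, fix $\rho\in(1,\rho_+)$ and $\tau=1/(2\rho)$. Take two groups of shares $\alpha$ and $1-\alpha$ with affine losses on $[-1,1]$. At $\theta=-1$ their losses are $\rho\tau$ and $m\tau/(m+1)$. At $\theta=1$ both equal $\tau$, so $R^*=\tau$.

For nonnegative weights, $F(p)/p^m$ is nonincreasing. Hence $F(\ell_1)/F(\ell_2)\le(\rho(m+1)/m)^m$ throughout $[-1,1]$. The population gradient is at least

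$$\frac{\tau F(\ell_2)}2\left[\frac{1-\alpha}{m+1}-\alpha(\rho-1)\Big(\frac{\rho(m+1)}m\Big)^m\right]>0 .$$

The only stationary point is $\theta=-1$, where $R_\alpha=\rho R^*$.

**Part (b).** Take $\phi(p)=T_{m+1}(2p/\tau-1)-1$. Then $F=\phi/(p-\tau)$ is a polynomial of degree $m$ that is nonnegative on $[0,1]$. Its Bernstein coefficients are the required bin weights. With $A=2$, (11) gives $T_{m+1}(2\rho-1)\le2/\alpha-1$. Since $T_{m+1}(2\rho-1)=2T_{m+1}(\sqrt\rho)^2-1$, we obtain $T_{m+1}(\sqrt\rho)\le\alpha^{-1/2}$, which is the stated bound. ∎
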